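\documentclass[oneside,11pt]{article}

\usepackage{times,url}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathbf{Pr}}

\begin{document}

\title{\LARGE A Symmetry Proof for Sparse Recovery with\\ Very Sparse Compressed Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A nonnegative $K$-sparse signal of length $N$ can be recovered in one scan from a design whose entries are positive $\alpha$-stable with probability $\gamma$ and zero otherwise. Li, Zhang and Zhang~\cite{LZZ14} found the sample complexity of this method. It is about $\frac{K}{1-e^{-\gamma K}}\log (N/\delta)$ as $\alpha\rightarrow0$, where $\delta$ is the failure probability. Their proof uses a double integral for the ratio of two stable variables, the limit of that integral, and a binomial sum.\\

\noindent We prove their exact formula with none of these. For small $\alpha$, a measurement reveals a coordinate, up to an event of probability $O(\alpha)$, precisely when its design entry exceeds those of all other nonzero coordinates. The chance of being largest follows from symmetry. The only analytic step is one inequality read off from the Laplace transform. The same argument gives an explicit error term at every $\alpha$ and also covers Pareto designs.\\

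\noindent For completeness, we prove their worst-case bound, about $eK\log (N/\delta)$, and show that it is attained as $\alpha\rightarrow1$.
\end{abstract}

\section{Introduction}

In~\cite{LZZ14}, Li, Zhang and Zhang sparsified their earlier method~\cite{LZZ13} for compressed sensing of nonnegative signals. This paper gives a simpler proof of their sample complexity results.\\

Fix a signal $\mathbf{x}\in[0,\infty)^N$ with $K$ nonzero coordinates, $1\leq K<N$. Let $0<\alpha<1$ and $0<\gamma\leq1$. The measurements are
\begin{align}
y_j = \sum_{i=1}^N x_i s_{ij}r_{ij},\hspace{0.5in} j = 1,\ldots, M,
\end{align}
where each $s_{ij}$ has the maximally-skewed $\alpha$-stable law $S(\alpha,1,1)$, each $r_{ij}$ is Bernoulli with mean $\gamma$, and all these variables are independent. The decoder returns
\begin{align}
\hat{x}_{i} = \min_{j:\ r_{ij}=1} \frac{y_j}{s_{ij}},
\end{align}
with $\min\emptyset=\infty$. Since the $s_{ij}$ are positive, $\hat x_i\geq x_i$. Given $\epsilon>0$ and $0<\delta<1$, the sample complexity is defined in~\cite{LZZ14} through the criterion
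\begin{align}\label{eqn_criterion}
N\max_i P_i\leq\delta,\hspace{0.5in} P_i=\Prob\left(\hat{x}_{i}> x_i + \epsilon\right).
\end{align}
By the union bound, (\ref{eqn_criterion}) ensures that, with probability at least $1-\delta$, we have $x_i\leq\hat x_i\leq x_i+\epsilon$ for all $i$ simultaneously. As in~\cite{LZZ14}, statements that a number of measurements is necessary refer to this criterion.\\

\noindent\textbf{Main Result 1}~\cite{LZZ14}: In the limit $\alpha\rightarrow0+$, criterion (\ref{eqn_criterion}) holds if and only if $M$ is at least
\begin{align}\label{eqn_M0}
M_0 =\frac{\log (N/\delta)}{-\log \left[1-\frac{1-(1-\gamma)^{K+1}}{K+1}\right]}.
\end{align}
Up to a factor between $1-1/K$ and $1+1/K$, this equals $\frac{K}{1-e^{-\gamma K}}\log (N/\delta)$.\\

\noindent\textbf{Main Result 2}~\cite{LZZ14}: For $\gamma<1$ and every $\alpha$, criterion (\ref{eqn_criterion}) holds once $M$ is at least
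\begin{align}\label{eqn_M1}
M_1 = \frac{\log (N/\delta)}{-\log\left[1-\gamma(1-\gamma)^K\right]}.
\end{align}
If all nonzero coordinates exceed $\epsilon$, this many are also necessary in the limit $\alpha\rightarrow1-$. At $\gamma=\frac{1}{K+1}$, we have $M_1=(eK+O(1))\log (N/\delta)$.\\

The substance lies in Main Result 1, and the only earlier proof we know is that of~\cite{LZZ14}. It uses stability to reduce the error to a ratio of two stable variables. It then imports from~\cite{LZZ13} a trigonometric double integral for the law of this ratio, together with its limit as $\alpha\rightarrow0$. Finally it evaluates an inverse moment of a binomial variable. Cressie's limit theorem for small $\alpha$~\cite{Cressie} could replace the integral, but one would still need a limit law, the reduction by stability, and the binomial moment. Our proof has none of these steps. The fraction inside the logarithm in (\ref{eqn_M0}) appears directly, as the probability that a given one of $K+1$ i.i.d.\ design entries is strictly the largest.\\

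The ingredients have a history. That the largest term dominates a very heavy-tailed sum goes back at least to Darling~\cite{Darling}. The symmetry argument is the one behind min-wise hashing~\cite{Broder}, and bounding the mass of an interval by a transform is a classical device (compare~\cite{Esseen}). Closest in spirit are the max-stable sketches of Stoev and Taqqu~\cite{ST}, who apply the same minimum estimator to measurements that are maxima instead of sums. In cascaded group testing~\cite{MKB,MKJ}, too, a test is decided by its first defective item. Our contribution is the direct comparison of the linear measurements with such an ordering (Lemma~\ref{lem_error}). For the worst-case bound we use a known argument, from the COMP algorithm in group testing~\cite{CCJS}; see also~\cite[Appendix C]{LZZ14} and~\cite[Lemma 1]{LZ14}.

\section{Analysis}

We need only the basic description of $S(\alpha,1,1)$: it has a density on $(0,\infty)$, and its Laplace transform is $\exp(-u^\alpha/\cos(\pi\alpha/2))$; see~\cite[Theorems 3.12, 3.13 and Section 4]{Janson}. Multiplying all $s_{ij}$ by one positive constant does not change $\hat x_i$. We may therefore take them to be copies of a variable $S$ with
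\begin{align}\label{eqn_Laplace}
E\,e^{-uS}=e^{-u^\alpha},\hspace{0.5in} u\geq0.
\end{align}
For small $\alpha$, this function changes little when $u$ is multiplied by a constant. Consequently $S$ rarely falls between two numbers of bounded ratio.

\begin{lemma}\label{lem_spread}
For $0<a\leq b$,
\begin{align}
\Prob\left(a\leq S\leq b\right)\leq 2\alpha\log(2b/a).
\end{align}
\end{lemma}
\noindent\textbf{Proof:}\hspace{0.2in} See Appendix~\ref{app_spread}.\hfill$\Box$

\subsection{Error Probability}

Fix $i$. Let $J=\{t\neq i:\ x_t>0\}$ and $k=|J|$, so that $k=K$ if $x_i=0$ and $k=K-1$ otherwise. Consider one measurement, drop its index $j$, and write
\begin{align}
w_t=s_tr_t,\hspace{0.5in} Y=\sum_{t\in J}x_tw_t.
\end{align}
When $r_i=1$, this measurement offers the estimate $x_i+Y/s_i$. Call it \emph{good} if $r_i=1$ and $s_i\geq Y/\epsilon$. We have $\hat x_i>x_i+\epsilon$ exactly when none of the $M$ independent measurements is good. Hence
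\begin{align}\label{eqn_P}
P_i=(1-p_i)^M,\hspace{0.5in} p_i=\gamma\,\Prob\left(s_i\geq Y/\epsilon\right).
\end{align}

The threshold $Y/\epsilon$ is within a constant factor of $\max_{t\in J}w_t$. By Lemma~\ref{lem_spread}, we can replace one by the other at a cost of $O(\alpha)$. After the replacement, symmetry gives the probability
\begin{align}
q_k=\frac{1-(1-\gamma)^{k+1}}{k+1}.
\end{align}

\begin{lemma}\label{lem_error}
Choose $0<c\leq1\leq C$ so that every nonzero coordinate is at least $c\epsilon$ and $\sum_t x_t\leq C\epsilon$. Then, for every $0<\alpha<1$,
\begin{align}\label{eqn_compare}
-2\gamma\alpha\log(2C)\ \leq\ p_i-q_k\ \leq\ 2\gamma\alpha\log(2/c).
\end{align}
\end{lemma}
\noindent\textbf{Proof:}\hspace{0.2in} See Appendix~\ref{app_error}.\hfill$\Box$

\subsection{Sample Complexity when $\alpha\rightarrow0+$}

By (\ref{eqn_P}) and Lemma~\ref{lem_error}, $P_i\rightarrow(1-q_k)^M$. The number $q_k/\gamma$ is the average of $1,(1-\gamma),\ldots,(1-\gamma)^k$, so $q_K\leq q_{K-1}$. The largest limit therefore belongs to the zero coordinates. Solving $N(1-q_K)^M\leq\delta$ for $M$ proves Main Result 1.

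\begin{theorem}\label{thm_zero}
For every $M$,
\begin{align}
\lim_{\alpha\rightarrow0+}N\max_iP_i=N\left[1-\frac{1-(1-\gamma)^{K+1}}{K+1}\right]^M.
\end{align}
This limit is at most $\delta$ if and only if $M\geq M_0$. If $M>M_0$, then (\ref{eqn_criterion}) holds for all sufficiently small $\alpha$.\hfill$\Box$
\end{theorem}

\noindent\textbf{Remark 1}:\ \ The short form of $M_0$ follows from
\begin{align}\label{eqn_log}
\frac1q-1\leq\frac{1}{-\log(1-q)}\leq\frac1q,\hspace{0.5in}0<q<1,
\end{align}
and from $1-u\leq e^{-u}$, which gives
\begin{align}\notag
\frac{1-e^{-\gamma K}}{K+1}\leq q_K=\int_0^\gamma(1-u)^K\,du\leq\frac{1-e^{-\gamma K}}{K}.
\end{align}
Together they yield
\begin{align}
\frac{K-1}{1-e^{-\gamma K}}\leq\frac{M_0}{\log(N/\delta)}\leq\frac{K+1}{1-e^{-\gamma K}}.
\end{align}
For large $K$, the coefficient is about $K$, $1.58K$ and $1.16K$ at $\gamma=1$, $1/K$ and $2/K$, respectively. The short form is only an approximation, here as in~\cite{LZZ14}: at $\gamma=1$ the exact coefficient is $1/\log(1+1/K)>K$.\\

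\noindent\textbf{Remark 2}:\ \ Lemma~\ref{lem_error} also tells how small $\alpha$ should be. For $\gamma=\lambda/(K+1)$, we have $q_K\geq(1-e^{-\lambda})/(K+1)$. Since $P_i\leq e^{-Mp_i}$, criterion (\ref{eqn_criterion}) holds for
\begin{align}
M\geq\frac{(K+1)\log(N/\delta)}{1-e^{-\lambda}-2\lambda\alpha\log(2C)},\hspace{0.4in} C=\max\left\{1,\ \|\mathbf{x}\|_1/\epsilon\right\},
\end{align}
provided the denominator is positive.\\

\noindent\textbf{Remark 3}:\ \ The proof uses only that $S$ is positive, has no atoms, and satisfies Lemma~\ref{lem_spread}. The Pareto variable $U^{-1/\alpha}$, with $U$ uniform on $(0,1)$, has these properties, because its logarithm has density at most $\alpha$. It is suggested in~\cite{LZZ13,LZZ14} as an approximation to the stable law. Theorem~\ref{thm_zero} and Remark 2 hold for it unchanged.

\subsection{Worst-Case Sample Complexity}

\begin{theorem}\label{thm_worst}
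Let $\gamma<1$. If $M\geq M_1$, then (\ref{eqn_criterion}) holds for every $0<\alpha<1$.
\end{theorem}
\noindent\textbf{Proof:}\hspace{0.2in} In (\ref{eqn_P}), $p_i\geq\gamma\,\Prob(Y=0)=\gamma(1-\gamma)^k\geq\gamma(1-\gamma)^K$.\hfill$\Box$\\

\noindent\textbf{Remark 4}:\ \ The quantity $\gamma(1-\gamma)^K$ is largest at $\gamma=\frac1{K+1}$, the value chosen in~\cite{LZZ14}. Its reciprocal there is $(K+1)(1+1/K)^K=K(1+1/K)^{K+1}$, which lies between $eK$ and $e(K+1)$. By (\ref{eqn_log}),
\begin{align}
eK-1\leq\frac{M_1}{\log(N/\delta)}\leq e(K+1).
\end{align}
For $\gamma=1/K$ and $K\geq2$, the reciprocal is $K(1-1/K)^{-K}$, which is again $eK+O(1)$.

\subsection{Sample Complexity when $\alpha\rightarrow1-$}

Near $\alpha=1$, the nonzero design entries are almost equal, so a single interfering coordinate larger than $\epsilon$ spoils a measurement. This gives the rest of Main Result 2.

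\begin{theorem}\label{thm_one}
Let $\gamma<1$, and suppose that all nonzero coordinates exceed $\epsilon$. For every $M$,
\begin{align}
\lim_{\alpha\rightarrow1-}N\max_iP_i=N\left[1-\gamma(1-\gamma)^K\right]^M.
\end{align}
This limit is at most $\delta$ if and only if $M\geq M_1$.
\end{theorem}
\noindent\textbf{Proof:}\hspace{0.2in} See Appendix~\ref{app_one}.\hfill$\Box$

\section{Conclusion}

The two sample complexities of Li, Zhang and Zhang~\cite{LZZ14} come from two events concerning $K+1$ i.i.d.\ design entries. As $\alpha\rightarrow0$, a given entry must be the largest. As $\alpha\rightarrow1$, it must be the only nonzero one. Neither calculation needs the law of a sum or a ratio of stable variables.

\appendix

\section{Proof of Lemma~\ref{lem_spread}}\label{app_spread}

The function $z\mapsto e^{-z/b}-e^{-2z/a}$ is nonnegative for $z>0$. On $[a,b]$ it is at least $e^{-1}-e^{-2}>\frac1{2e}$. Take its expectation at $z=S$, and use (\ref{eqn_Laplace}) and $ve^{-v}\leq1/e$:
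\begin{align}\notag
\frac{\Prob\left(a\leq S\leq b\right)}{2e}\leq e^{-(1/b)^\alpha}-e^{-(2/a)^\alpha}
=\alpha\int_{1/b}^{2/a}u^\alpha e^{-u^\alpha}\,\frac{du}{u}\leq\frac{\alpha}{e}\log\frac{2b}{a}.
\end{align}
\hfill$\Box$

\section{Proof of Lemma~\ref{lem_error}}\label{app_error}

Let $Z=\max_{t\in J}w_t$, with $Z=0$ if $J$ is empty. The $k+1$ variables $w_t$, $t\in J\cup\{i\}$, are i.i.d. With probability $1-(1-\gamma)^{k+1}$ they are not all zero. In that case their maximum is almost surely attained at a single index, because $S$ has no atoms, and each index is equally likely. Thus
\begin{align}\notag
q_k=\Prob\left(w_i>Z\right)=\gamma\,\Prob\left(s_i>Z\right).
\end{align}
Compare this with $p_i=\gamma\,\Prob(s_i\geq Y/\epsilon)$. Since $cZ\leq Y/\epsilon\leq CZ$,
\begin{align}\notag
-\gamma\,\Prob\left(Z\leq s_i\leq CZ\right)\ \leq\ p_i-q_k\ \leq\ \gamma\,\Prob\left(cZ\leq s_i\leq Z\right).
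\end{align}
Condition on $Z$, which is independent of $s_i$. If $Z=0$, both probabilities vanish. If $Z>0$, Lemma~\ref{lem_spread} bounds them by $2\alpha\log(2C)$ and $2\alpha\log(2/c)$, respectively.\hfill$\Box$

\section{Proof of Theorem~\ref{thm_one}}\label{app_one}

By (\ref{eqn_Laplace}), $e^{-S}$ has mean $e^{-1}$ and variance $e^{-2^\alpha}-e^{-2}$. The variance tends to $0$ as $\alpha\rightarrow1-$, so $S\rightarrow1$ in probability. Because $x_t>\epsilon$ for $t\in J$,
\begin{align}\notag
0\leq p_i-\gamma(1-\gamma)^k=\gamma\,\Prob\left(0<Y\leq\epsilon s_i\right)\leq\sum_{t\in J}\Prob\left(x_ts_t\leq\epsilon s_i\right)\longrightarrow0.
\end{align}
By (\ref{eqn_P}), $P_i\rightarrow[1-\gamma(1-\gamma)^k]^M$. This is largest at the zero coordinates, where $k=K$. Solving for $M$ gives (\ref{eqn_M1}).\hfill$\Box$

\end{document}
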